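\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}

\begin{document}

\title{Universal Packet Schedules for the AAA Method with Stationary Ergodic Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The AAA method forms an $L$-bit key as the XOR of the packets shared by the users. For some stationary traffic, this key stays biased however many packets Eve misses. This paper asks whether one fixed public schedule of skipped packets can remove the defect. For fixed $L$, call a schedule universal if the equivocation tends to $L$ whenever the packets and Eve's observations are jointly stationary and ergodic, and every nonzero linear combination of the packet bits has a positive entropy rate given those observations. An explicit schedule that skips $O(\log n\log\log n)$ of the first $n$ packets is shown to be universal. A budget of skips for the intervals $[2^k,2^{k+1})$ admits a universal schedule if and only if it is unbounded. Almost every coin-toss schedule is universal, but some normal sequences are not. For the smaller class of sources whose uncertainty survives the disclosure of all packets outside a finite window, the schedules that always succeed are characterized exactly.
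\end{abstract}

\begin{IEEEkeywords}
Secret-key generation, seedless extraction, stationary ergodic sources, sets of recurrence.
\end{IEEEkeywords}

\section{Introduction}
In the accumulative, adaptable and additive (AAA) method of Hua \cite{Hua1}, the users take $L$ bits $X_i$ from their $i$th shared packet and keep the key $X_1\oplus\cdots\oplus X_n$. They need neither a random seed nor a model of the traffic or of the eavesdropper, Eve. For independent uniform packets, one packet missed by Eve makes the key perfect. Robustness to dependence is studied in \cite{Hua2}, where each bit position follows a binary Markov chain.

Other kinds of dependence defeat the method. If $X_i=W_i\oplus W_{i-1}$ is the differential encoding of independent, slightly biased bits, then each $X_i$ is nearly fair given its past. Yet the key is $W_0\oplus W_n$, and its bias never decays. A parity bias of this kind was found for the even shift by Pivato and Yassawi \cite{PY}.

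A minimal change to the method is to leave some packets out. A \emph{schedule} is a fixed public sequence $a_1,a_2,\cdots\in\{0,1\}$, and its key at time $n$ is
\begin{equation}\label{eq:key}
K_n\doteq a_1X_1\oplus\cdots\oplus a_nX_n .
\end{equation}
Can one schedule serve all stationary ergodic traffic about which Eve keeps a positive rate of uncertainty? If so, how many packets must it skip? The traffic law and Eve's channel may be chosen after the schedule is published. Without stationarity, no deterministic function extracts even one bit from all unpredictable sources \cite{SV}. The results we know on linear extraction assume independent or finite-state sources \cite{PY}, \cite{DGSX}, or draw a random map after the source is fixed \cite{BBCM}, \cite{ZB}.

Section \ref{sec:performance} gives an exact criterion on the schedule for sources whose uncertainty is visible in a finite window, and a sufficient criterion when only positive entropy rates are assumed. Section \ref{sec:comparison} uses the two criteria to answer both questions. It also treats random and normal schedules, and compares the results with earlier work. The key length is fixed throughout, and no mixing condition is used.

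\section{Performance of the Scheduled AAA Method}\label{sec:performance}
A \emph{source} is a stationary ergodic process $(X_i,E_i)_{i\in\mathbb{Z}}$, where $X_i\in\mathbb{F}_2^L$ and Eve's observation $E_i$ lies in a standard Borel space. We work on the sequence space with the shift $T$, so $X_i\circ T=X_{i+1}$. All $\sigma$-fields are completed, logarithms are to base 2, $\|\cdot\|$ is the $L^2$ norm, and $X_s^t\doteq(X_s,\cdots,X_t)$. Let
\begin{align*}
\mathcal{E}&\doteq\sigma(E_i:i\in\mathbb{Z}),\\
\mathcal{F}_t&\doteq\mathcal{E}\vee\sigma(X_i:i>t),\\
\mathcal{G}_{s,t}&\doteq\mathcal{F}_t\vee\sigma(X_i:i\le s).
\end{align*}
We use three equivocations:
\begin{equation*}
\epsilon_n\doteq\mathbb{H}(K_n|\mathcal{E}),\quad
\epsilon_n'\doteq\mathbb{H}(K_n|\mathcal{F}_n),\quad
\epsilon_n''\doteq\mathbb{H}(K_n|\mathcal{G}_{0,n}).
\end{equation*}
In the second, Eve is also given all packets after time $n$. In the third, she is given all packets outside $1,\cdots,n$. Hence $\epsilon_n\ge\epsilon_n'\ge\epsilon_n''$.

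For $u\in\mathbb{F}_2^L$, write $Y_i\doteq u^TX_i$ and $\chi_n\doteq(-1)^{u^TK_n}$, with $\chi_0=1$. The entropy rate of $Y$ at Eve is
\begin{equation*}
h(u)\doteq\lim_{n\to\infty}\tfrac1n\mathbb{H}(Y_1^n|\mathcal{E})
=\mathbb{H}(Y_0|Y_1^\infty,\mathcal{E}).
\end{equation*}
Define two subspaces of $\mathbb{F}_2^L$:
\begin{align*}
V'&\doteq\{u:h(u)=0\},\\
V''&\doteq\{u:\mathbb{H}(Y_1^m|\mathcal{G}_{0,m})=0\text{ for all }m\ge1\}.
\end{align*}
If $h(u)=0$, backward induction shows that $Y_1^n$ is determined by $\mathcal{F}_n$. So $V'\subseteq V''$, and every schedule obeys
\begin{equation}\label{eq:upper}
\epsilon_n'\le L-\dim V',\qquad \epsilon_n''\le L-\dim V''.
\end{equation}

A source is \emph{uncertain} if $V'=\{0\}$, and \emph{locally uncertain} if $V''=\{0\}$. A schedule is \emph{universal} if $\epsilon_n\to L$ for every uncertain source. It is \emph{locally universal} if $\epsilon_n\to L$ for every locally uncertain source, which is a weaker requirement.

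For any $\sigma$-field $\mathcal{A}$, Jensen's inequality and Parseval's identity give
\begin{align}\label{eq:fourier}
\mathbb{H}(K_n|\mathcal{A})&\ge-\log\mathbb{E}\sum_x\mathbb{P}(K_n=x|\mathcal{A})^2\notag\\
&=L-\log\sum_u\|\mathbb{E}[\chi_n|\mathcal{A}]\|^2 .
\end{align}
Each term of the last sum is at most one. So a bound in \eqref{eq:upper} is reached in the limit if the terms with $u$ outside the corresponding subspace tend to zero.

\subsection{Packets with Local Uncertainty at Eve}
The stationary case of the Markov model in \cite{Hua2} is locally uncertain, since a missed packet can take any value given all other packets.

Call a set $S$ of nonnegative integers \emph{unavoidable} if every stationary ergodic binary process $(B_i)$ with $\mathbb{P}(B_0=1)>0$ almost surely has $B_i=1$ for infinitely many $i\in S$. For a finite nonempty set $Q$ of positive integers, let
\begin{equation*}
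S_Q\doteq\Big\{i\ge0:\bigoplus_{r\in Q}a_{i+r}=1\Big\}.
\end{equation*}
These are the offsets $i$ at which flipping the same bit in all packets of $i+Q$ changes the key.

\subsubsection{Exact Criterion}
\begin{Theorem}\label{th:local}
The following are equivalent for a schedule.
\begin{itemize}
\item[(a)] Every $S_Q$ is unavoidable.
\item[(b)] $\lim_{n\to\infty}\epsilon_n''=L-\dim V''$ for every source.
\item[(c)] The schedule is locally universal.
\end{itemize}
If (a) fails and $0<\mu\le1$, there is a locally uncertain source in which Eve misses each packet independently with probability $\mu$ and $\sup_n\mathbb{H}(K_n)<L$.
\end{Theorem}
\begin{IEEEproof}
Assume (a) and fix $u\notin V''$. By \eqref{eq:fourier}, (b) follows if $\|\mathbb{E}[\chi_n|\mathcal{G}_{0,n}]\|\to0$.

Since $\chi_n\chi_{n+1}$ is $\mathcal{G}_{0,n}$-measurable, the closed subspaces $\chi_nL^2(\mathcal{G}_{0,n})$ decrease with $n$. The projection of the constant $1$ on the $n$th subspace is $\chi_n\mathbb{E}[\chi_n|\mathcal{G}_{0,n}]$. These projections therefore converge in $L^2$ to some $M$ with $|M|\le1$, and $M\chi_n$ is $\mathcal{G}_{0,n}$-measurable for every $n$. In particular $M^2$ is $\mathcal{T}_0$-measurable, where $\mathcal{T}_s\doteq\bigcap_{t>s}\mathcal{G}_{s,t}$. We must show that $M=0$.

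As $u\notin V''$, there are $m$ and distinct $y,y'\in\mathbb{F}_2^m$ such that
\begin{equation*}
g\doteq\min\{\mathbb{P}(Y_1^m=y|\mathcal{G}_{0,m}),\,
\mathbb{P}(Y_1^m=y'|\mathcal{G}_{0,m})\}
\end{equation*}
is positive with positive probability. Let $Q\doteq\{r:y_r\ne y_r'\}$, and take $i\in S_Q$. The sign $\psi_i\doteq\chi_i\chi_{i+m}$ is a function of $Y_{i+1}^{i+m}$ with opposite values at $y$ and $y'$. Hence $\mathrm{Var}(\psi_i|\mathcal{G}_{i,i+m})\ge g\circ T^i$.

Both $M\psi_i=(M\chi_{i+m})\chi_i$ and $M_i\doteq\mathbb{E}[M|\mathcal{E},X_{-\infty}^i]$ are $\mathcal{G}_{i,i+m}$-measurable. It follows that
\begin{align*}
M^2\,(g\circ T^i)&\le M^2\,\mathrm{Var}(\psi_i|\mathcal{G}_{i,i+m})
=\mathrm{Var}(M|\mathcal{G}_{i,i+m})\\
&\le\mathbb{E}[(M-M_i)^2|\mathcal{G}_{i,i+m}].
\end{align*}
Conditioning on $\mathcal{T}_0\subseteq\mathcal{G}_{i,i+m}$ and using stationarity, we have for all $i\in S_Q$
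\begin{equation}\label{eq:M}
M^2\,\big(\mathbb{E}[g|\mathcal{T}_{-i}]\circ T^i\big)
\le\mathbb{E}[(M-M_i)^2|\mathcal{T}_0].
\end{equation}
The right side tends to zero almost surely as $i\to\infty$, by martingale convergence and conditional dominated convergence.

The fields $\mathcal{T}_{-i}$ decrease with $i$, so $\mathbb{E}[g|\mathcal{T}_{-i}]$ converges almost surely to a conditional expectation of $g$. Every conditional expectation of $g$ is almost surely positive on $\{g>0\}$. Hence so is $g_*\doteq\inf_{i\ge0}\mathbb{E}[g|\mathcal{T}_{-i}]$. Choose $c>0$ with $\mathbb{P}(g_*\ge c)>0$. By (a), almost surely $g_*\circ T^i\ge c$ for infinitely many $i\in S_Q$. Then \eqref{eq:M} forces $M=0$. This proves (b), and (b) clearly implies (c).

Now suppose that (a) fails for some $Q\subseteq\{1,\cdots,m\}$. Then there are a stationary ergodic $(B_i)$ with $\mathbb{P}(B_0=1)>0$ and an $i_0\ge0$ such that
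\begin{equation*}
p\doteq\mathbb{P}(B_i=0\text{ for all }i\in S_Q,\ i\ge i_0)>0 .
\end{equation*}
Let the vectors $\xi_i\in\mathbb{F}_2^L$ have i.i.d.\ entries equal to one with probability $\frac14$. Take $B$, $\xi$ and Eve's loss pattern to be independent, and set
\begin{equation*}
X_j\doteq\bigoplus_{r\in Q}B_{j-r}\,\xi_{j-r}.
\end{equation*}
This source is ergodic, being a factor of the product of an ergodic and an i.i.d.\ process. With positive probability, $B_0=1$ and Eve misses packets $1,\cdots,m$. On that event, $\xi_0$ affects neither her observations nor any other packet, but it is added to $X_r$ for $r\in Q$. So the source is locally uncertain.

Write $K_n=\bigoplus_ic_{n,i}B_i\xi_i$. The coefficient $c_{n,i}$ vanishes unless $-m<i<n$, and it is the indicator of $i\in S_Q$ when $0\le i\le n-m$. Let $N_n$ count the $i$ with $c_{n,i}B_i=1$. Then $N_n\le i_0+2m$ with probability at least $p$. For a unit vector $u$,
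\begin{equation*}
\mathbb{E}\chi_n=\mathbb{E}\,2^{-N_n}\ge p\,2^{-i_0-2m}
\end{equation*}
for all $n$. Hence $\sup_n\mathbb{H}(K_n)<L$, and (c) fails.
\end{IEEEproof}

\subsubsection{Discussion}
Thinning $B$ by independent coins shows that ``infinitely many'' can be replaced by ``at least one'' in the definition of an unavoidable set. These are thus the sets all of whose translates are sets of recurrence; see \cite[Lemma 8.1]{Griesmer}.

A schedule with eventual period $v$ fails, since $S_{\{1,1+v\}}$ is finite. This includes the original AAA method. Using, or skipping, exactly the primes or exactly the squares also fails, since $S_{\{1,5\}}$ then has only finitely many elements congruent to $1$ modulo $4$.

On the other hand, a schedule in which every finite word occurs is locally universal. Each $S_Q$ then contains arbitrarily long intervals, and by ergodicity the probability that $B$ vanishes on an interval tends to zero with its length.

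\subsection{Packets with Positive Entropy Rate at Eve}
A process of positive entropy can be such that every finite block is determined by the symbols outside it \cite{OW}. No finite pattern can then be flipped, and Theorem \ref{th:local} gives no secrecy. We will use instead that a present packet is nearly independent, given the future, of a distant block whose length is comparable to its distance.

Let $\mathbf{a}_{n,\ell}\doteq(a_n,a_{n-1},\cdots,a_{n-\ell+1})^T$ for $n\ge\ell$. Call a schedule \emph{well spread} if for every $m\ge1$ and $\delta>0$ there is an integer $C$ with the following property. For infinitely many $\ell\ge m$, some nonempty $J\subseteq\{\ell,\cdots,C\ell\}$ satisfies
\begin{equation}\label{eq:spread}
\frac1{|J|}\sum_{n\in J}(-1)^{\mathbf{a}_{n,\ell}^T\mathbf{d}}\le\delta
\end{equation}
for all $\mathbf{d}=(d_0,\cdots,d_{\ell-1})^T\in\mathbb{F}_2^\ell$ with $(d_0,\cdots,d_{m-1})\ne0$.

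\subsubsection{Two Entropy Bounds}
By the chain rule and stationarity,
\begin{align*}
D(N)&\doteq\mathbb{H}(X_1^N|\mathcal{E})-\mathbb{H}(X_1^N|\mathcal{F}_N)\\
&=\sum_{t=0}^{N-1}\big[\mathbb{H}(X_0|X_1^t,\mathcal{E})-\mathbb{H}(X_0|\mathcal{F}_0)\big].
\end{align*}
The summands tend to zero, so $D(N)=o(N)$ for every source.

\begin{Lemma}\label{le:far}
If $1\le\ell\le N$, then $\mathbb{I}(X_0;X_{-N}^{-\ell}|\mathcal{F}_0)\le D(N)/\ell$.
\end{Lemma}
\begin{IEEEproof}
We have
\begin{align*}
D(N)&\ge\mathbb{H}(X_1^N|\mathcal{F}_{N+\ell})-\mathbb{H}(X_1^N|\mathcal{F}_N)\\
&=\sum_{j=1}^{\ell}\mathbb{I}(X_{N+j};X_1^N|\mathcal{F}_{N+j})\\
&=\sum_{j=1}^{\ell}\mathbb{I}(X_0;X_{1-N-j}^{-j}|\mathcal{F}_0).
\end{align*}
Each block in the last sum contains $X_{-N}^{-\ell}$.
\end{IEEEproof}

Define the collision probability
\begin{equation*}
\kappa_m(\mathcal{A})\doteq\mathbb{E}\sum_{y\in\mathbb{F}_2^m}\mathbb{P}(Y_{1-m}^0=y|\mathcal{A})^2 .
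\end{equation*}

\begin{Lemma}\label{le:coll}
If $h(u)>0$, then $\lim_{m\to\infty}\kappa_m(\mathcal{F}_0)=0$.
\end{Lemma}
\begin{IEEEproof}
Let $p_m$ and $q_m$ be the conditional probabilities of the realized value of $Y_{1-m}^0$ given $\mathcal{F}_0$ and given $(Y_1^\infty,\mathcal{E})$, respectively. Then $\kappa_m(\mathcal{F}_0)=\mathbb{E}p_m$.

By the chain rule, $\log q_m=\sum_{j=0}^{m-1}(\log q_1)\circ T^{-j}$. The ergodic theorem gives $-\frac1m\log q_m\to h(u)$ almost surely. Also,
\begin{equation*}
\mathbb{E}\log(p_m/q_m)\le\mathbb{I}(Y_{1-m}^0;X_1^\infty|\mathcal{E})\le D(m).
\end{equation*}
The negative part of $\log(p_m/q_m)$ has mean at most $\mathbb{E}[q_m/p_m]\le1$. So its positive part has mean at most $D(m)+1=o(m)$. By Markov's inequality, $p_m\le2^{mh(u)/2}q_m$ with probability tending to one. Hence $p_m\to0$ in probability, and $\mathbb{E}p_m\to0$.
\end{IEEEproof}

\subsubsection{Asymptotic Analysis}
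\begin{Theorem}\label{th:main}
For a well spread schedule and any source, $\epsilon_n'$ is nondecreasing and $\lim_{n\to\infty}\epsilon_n'=L-\dim V'$. In particular, the schedule is universal.
\end{Theorem}
\begin{IEEEproof}
Note that $\mathcal{F}_{n+1}\subseteq\mathcal{F}_n$ and that $K_n\oplus K_{n+1}$ is $\mathcal{F}_n$-measurable. So $\epsilon_{n+1}'\ge\mathbb{H}(K_{n+1}|\mathcal{F}_n)=\epsilon_n'$. For the same reason, $b_n\doteq\|\mathbb{E}[\chi_n|\mathcal{F}_n]\|^2$ is nonincreasing. Fix $u\notin V'$ and let $b\doteq\lim_nb_n$. By \eqref{eq:fourier}, it suffices to prove $b=0$.

Fix $m$ and $\delta$, and take $C$, $\ell$ and $J$ as in \eqref{eq:spread}. Put
\begin{equation*}
\mathcal{H}_\ell\doteq\mathcal{F}_0\vee\sigma(X_{-C\ell}^{-\ell}),\qquad
\mathbf{y}\doteq(Y_0,Y_{-1},\cdots,Y_{1-\ell})^T .
\end{equation*}
Let $\mathbf{y}'$ be a conditionally independent copy of $\mathbf{y}$ given $\mathcal{H}_\ell$. For $n\in J$, move time $n$ to the origin:
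\begin{equation*}
\chi_n\circ T^{-n}=(-1)^{\mathbf{a}_{n,\ell}^T\mathbf{y}}
\prod_{j=\ell}^{n-1}(-1)^{a_{n-j}Y_{-j}} .
\end{equation*}
The last product is an $\mathcal{H}_\ell$-measurable sign. Therefore
\begin{align*}
b\le b_n&=\|\mathbb{E}[\chi_n\circ T^{-n}|\mathcal{F}_0]\|^2\\
&\le\|\mathbb{E}[(-1)^{\mathbf{a}_{n,\ell}^T\mathbf{y}}|\mathcal{H}_\ell]\|^2
=\mathbb{E}(-1)^{\mathbf{a}_{n,\ell}^T(\mathbf{y}\oplus\mathbf{y}')}.
\end{align*}
Average over $n\in J$ and apply \eqref{eq:spread} with $\mathbf{d}=\mathbf{y}\oplus\mathbf{y}'$. The first $m$ entries of this vector vanish with probability $\kappa_m(\mathcal{H}_\ell)$, so
\begin{equation}\label{eq:b}
b\le\delta+\kappa_m(\mathcal{H}_\ell).
\end{equation}

By the chain rule, stationarity and Lemma \ref{le:far},
\begin{align*}
\mathbb{I}(Y_{1-m}^0;X_{-C\ell}^{-\ell}|\mathcal{F}_0)
&\le\sum_{j=0}^{m-1}\mathbb{I}(X_0;X_{j-C\ell}^{j-\ell}|\mathcal{F}_0)\\
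&\le\frac{m\,D(C\ell)}{\ell-m+1}.
\end{align*}
This tends to zero as $\ell\to\infty$, because $C$ does not depend on $\ell$. By Pinsker's inequality, the mean variational distance between the conditional laws of $Y_{1-m}^0$ given $\mathcal{H}_\ell$ and given $\mathcal{F}_0$ tends to zero. Hence $\kappa_m(\mathcal{H}_\ell)\to\kappa_m(\mathcal{F}_0)$.

Since \eqref{eq:b} holds for infinitely many $\ell$, we get $b\le\delta+\kappa_m(\mathcal{F}_0)$. Letting $\delta\to0$ and $m\to\infty$, Lemma \ref{le:coll} yields $b=0$.
\end{IEEEproof}

\subsubsection{Discussion}
By \eqref{eq:upper}, a well spread schedule attains for each source the largest limit of $\epsilon_n'$ that any schedule could, including one designed for that source.

It is observed in \cite{Hua2} that the equivocation need not be monotone in $n$. Giving Eve the future packets restores monotonicity. This is what turns an average over selected times into convergence at all times.

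No speed of convergence holds for all uncertain sources, since Eve may intercept every packet during bursts of arbitrarily large mean length.

\section{Comparison among Schedules}\label{sec:comparison}

\subsection{Using a few skips}
Call $\{2^k,\cdots,2^{k+1}-1\}$ the $k$th \emph{octave}, and number binary digits from $j=0$ for the least significant.

\begin{Theorem}\label{th:skip}
(a) The schedule that skips exactly the packets $2^k+j$ for which digit $j$ of $k$ is one is well spread, and hence universal.

(b) Let $\beta_0,\beta_1,\cdots$ be nonnegative integers. A universal schedule with at most $\beta_k$ skips in the $k$th octave for all $k$ exists if and only if $\sup_k\beta_k=\infty$. The same holds for locally universal schedules.
\end{Theorem}
\begin{IEEEproof}
Consider the $2^m$ words made of $\ell-m$ ones followed by an arbitrary word of length $m$. Suppose that all of them occur in $a_1\cdots a_{C\ell}$, and let $J$ contain one ending position for each. Then the average in \eqref{eq:spread} is zero. So a schedule is well spread if, for each $m$, this happens for some $C$ and infinitely many $\ell$.

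For (a), take $k_0$ large and $\ell=2^{k_0-2}$. As $k$ runs from $k_0$ to $k_0+2^m-1$, its lowest $m$ digits take every value. So does the word $a_{2^k}\cdots a_{2^k+m-1}$. Each of these words is preceded by at least $2^{k-1}-k\ge\ell$ ones, and ends before $2^{k_0+2^m}$. Thus $C=2^{2^m+2}$ works.

For (b), first let $\sup_k\beta_k=\infty$. Take a sequence $(m_j)$ containing each positive integer infinitely often. Choose $k_1<k_2<\cdots$ with $\beta_{k_j}\ge m_j2^{m_j}$ and $2^{k_j-m_j}\ge m_j$. For $(k,m)=(k_j,m_j)$, cut the $k$th octave into $2^m$ blocks of length $\ell=2^{k-m}$ and fill them with the $2^m$ words above. Skip nothing elsewhere. The budget is respected, and $C=2^{m+1}$ works.

Now let $(\beta_k)$ be bounded, and take any schedule within the budget. If $i\in S\doteq S_{\{1,2\}}$, then $i+1$ or $i+2$ is skipped. So for some $b\ge1$, $S$ has at most $b$ elements in each octave. Its positive elements $s_1<s_2<\cdots$ satisfy $s_{j+3b}>4s_j$. They therefore split into $3b$ sequences, in each of which consecutive terms have ratio above $3$.

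We finish with the classical argument that lacunary sets are not recurrent (see \cite{Katznelson}). The set of real $\theta$ with $\mathrm{dist}(s\theta,\mathbb{Z})\ge\frac14$ consists of closed intervals of length $\frac1{2s}$ repeated with period $\frac1s$. If $s'\ge3s$, every such interval for $s$ contains one for $s'$. By nested intervals, the $r$th sequence has a number $\theta_r$ with $\mathrm{dist}(s\theta_r,\mathbb{Z})\ge\frac14$ for all its terms $s$.

Let $\theta=(\theta_1,\cdots,\theta_{3b})$, and let $\omega$ be uniform on the closed subgroup of $(\mathbb{R}/\mathbb{Z})^{3b}$ generated by $\theta$. Set $B_i=1$ exactly when every coordinate of $\omega+i\theta$ is at distance less than $\frac18$ from $\mathbb{Z}$. This process is stationary and ergodic, with $\mathbb{P}(B_0=1)>0$. But $B_0=1$ forces $B_s=0$ for all positive $s\in S$. So $S$ is not unavoidable, and by Theorem \ref{th:local} the schedule is not even locally universal.
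\end{IEEEproof}

The schedule in (a) skips packets $2,5,8,9,18,32,34,\cdots$. That is $O(\log n\log\log n)$ of the first $n$ packets, and $40$ of the first million. For independent uniform packets missed independently with probabilities $\mu_i$, its equivocation is $L(1-\prod_{i\le n,\,a_i=1}(1-\mu_i))$, so little of the original performance is lost.

By (b), the total number of skips can grow as slowly as desired. The constructions also work with zeros and ones exchanged. Hence the number of packets \emph{used} by a universal schedule can grow as slowly as desired.

\subsection{Using coin tosses}
In privacy amplification, the hash function is drawn independently of the source. The next result allows the source to be chosen after the draw.

\begin{Theorem}\label{th:random}
Let the $a_i$ be i.i.d.\ with $\mathbb{P}(a_i=1)=\gamma\in(0,1)$. With probability one, the realized schedule is well spread, and hence universal.
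\end{Theorem}
\begin{IEEEproof}
Generate the schedule by declaring each index \emph{free} independently with probability $\rho\doteq2\min(\gamma,1-\gamma)$. Free indices receive fair bits, and the others receive the likelier value.

Fix $m$ and $\delta$. Let $J_\ell$ consist of the multiples $n$ of $m$ in $[\ell,C\ell]$ for which $n-m+1,\cdots,n$ are all free. Almost surely $|J_\ell|/\ell\to(C-1)\rho^m/m$. Choose $C$ so that this limit exceeds $2/\delta^2$.

Condition on the free set, and let the first nonzero entry of $\mathbf{d}$ be $d_v$ with $v<m$. For $n\in J_\ell$, the bit $\mathbf{a}_{n,\ell}^T\mathbf{d}$ is the fair bit $a_{n-v}$ plus bits of smaller index. These $|J_\ell|$ bits are therefore independent and fair. If $|J_\ell|\ge2\ell/\delta^2$, Hoeffding's inequality shows that \eqref{eq:spread} fails for this $\mathbf{d}$ with probability at most $e^{-\ell}$.

The union bound over $\mathbf{d}$ is $(2/e)^\ell$, which is summable. So almost surely \eqref{eq:spread} holds for all large $\ell$. Finally, intersect these events over all $m$ and all rational $\delta>0$.
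\end{IEEEproof}

A linear constraint inside each packet, such as a checksum, makes $V'\ne\{0\}$ and survives every XOR of packets. Hashing the packets first removes this restriction.

\begin{Corollary}
Let the packets have $L_0$ bits, and draw $G_1,G_2,\cdots\in\mathbb{F}_2^{L\times L_0}$ independently and uniformly. With probability one, the realized matrices are such that the key $\bigoplus_{i\le n}G_iX_i$ has $\epsilon_n'\to L$ for every source with $\mathbb{H}(X_0|\mathcal{F}_0)>0$.
\end{Corollary}
\begin{IEEEproof}
For $u\ne0$, use the row vectors $u^TG_i$ in place of $a_i$, take $Y_i=X_i$, and let the entries of $\mathbf{d}$ lie in $\mathbb{F}_2^{L_0}$. The proofs of Lemma \ref{le:coll} and Theorem \ref{th:main} apply unchanged. To verify \eqref{eq:spread}, follow the last proof with $J_\ell=\{\ell,\cdots,C\ell\}$ and $C\ge1+2L_0/\delta^2$. The fresh fair bit is $u^TG_{n-v}d_v$, and the union bound is $(2/e)^{L_0\ell}$.
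\end{IEEEproof}

\subsection{Using a normal sequence}
A schedule is \emph{normal} if each word of length $t$ has limiting frequency $2^{-t}$, for all $t$. Such a schedule has the statistics of fair coin tosses, and it is locally universal by Theorem \ref{th:local}. It can nevertheless fail badly.

\begin{Theorem}\label{th:normal}
For every $0<\eta<\frac12$, there are a normal schedule and an uncertain source with i.i.d.\ uniform packets such that $\liminf_{n\to\infty}\epsilon_n\le2\eta L$.
\end{Theorem}
\begin{IEEEproof}
We first build the source. Let $\{\cdot\}$ denote the fractional part. Fix an irrational $\theta$ and positive integers $v_1<v_2<\cdots$ with $\delta_k\doteq\{v_k\theta\}<\eta2^{-k-1}$. Let $\omega$ be uniform on $[0,1)$ and independent of the packets, and let $\omega_i\doteq\{\omega+i\theta\}$. Eve misses packet $i$ exactly when $\omega_i<\eta$.

A \emph{$k$-run} is a maximal progression of missed indices with difference $v_k$. Each step raises $\omega_i$ by $\delta_k$. So every $k$-run is finite, and one ends at $i$ exactly when $\eta-\delta_k\le\omega_i<\eta$. Let $E_i=(\omega_i,Z_i)$. Here $Z_i$ lists $X_i$ if that packet is not missed, and the XOR of the packets of each $k$-run, for any $k$, that ends at $i$. This source is a factor of the product of an irrational rotation and an i.i.d.\ process, so it is ergodic.

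To bound $h(u)$ for $u\ne0$, extend $u$ to a basis. Given $\omega$, the $L$ coordinate processes, each with its own leakage, are independent. So we may take $L=1$. Counting the mean number of bits in $Z_0$ gives
\begin{equation*}
\mathbb{H}(Z_0|\omega)\le1-\eta+\sum_k\delta_k\le1-\eta/2 .
\end{equation*}
For $n>t$, the chain rule and stationarity then give
\begin{align*}
n-(n+2t)(1-\eta/2)&\le\mathbb{H}(X_1^n|\omega,Z_{1-t}^{n+t})\\
&\le t+n\,\mathbb{H}(X_0|X_1^t,\omega,Z_{-t}^t).
\end{align*}
Divide by $n$, and let $n\to\infty$ and then $t\to\infty$. We obtain $h(u)\ge\eta/2$, so the source is uncertain.

Next we build the schedule. Let $R\doteq\{i\ge1:\{i\theta\}<\eta\}$. Since $v_k\theta$ is irrational, there is $g_k$ such that any $g_k$ consecutive positive integers include elements of $R$ from every residue class modulo $v_k$. Choose $0=n_1<n_2<\cdots$ with $n_{k+1}-n_k>2g_k$ and $\sum_{j\le k}(g_j+v_j)=o(n_k)$.

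Let $w_1w_2\cdots$ be any normal sequence. For each $k$ and each $r\le v_k$ with $w_r=1$, find the first and last elements of $R\cap(n_k,n_{k+1}]$ that are congruent to $r$ modulo $v_k$. Set $a_i=1$ on the progression with difference $v_k$ joining them, ends included. Set $a_i=0$ everywhere else.

On $(n_k+g_k,\,n_{k+1}-g_k]$, the schedule agrees with the periodic extension of $w_1\cdots w_{v_k}$. Fix a word of length $t$. Its frequency in that extension differs from $2^{-t}$ by some $\tau_k\to0$. For $n_k<n\le n_{k+1}$, its number of occurrences in $a_1\cdots a_n$ differs from $2^{-t}n$ by at most
\begin{equation*}
\sum_{j\le k}\big[\tau_j(\min(n,n_{j+1})-n_j)+O(g_j+v_j+t)\big]=o(n).
\end{equation*}
So the schedule is normal.

If $\eta\le\omega<1-\eta$, Eve intercepts every packet with index in $R$. Each of the progressions is then a disjoint union of intercepted indices and entire $k$-runs, so she knows its XOR. She therefore knows $K_{n_k}$ for every $k$. This event belongs to $\mathcal{E}$ and has probability $1-2\eta$, which gives $\epsilon_{n_k}\le2\eta L$.
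\end{IEEEproof}

\subsection{Comparison with earlier results}
\begin{itemize}
\item The closest results on fixed parities are those of Pivato and Yassawi \cite{PY}. For mixing Markov measures and their block factors, they show that a parity is nearly unbiased once it involves many well separated groups of positions. Theorems \ref{th:main} and \ref{th:skip} replace the finite-state and mixing assumptions by positive entropy rates, and allow side information. They require stationarity, so they do not cover the time-varying chains considered in \cite{Hua2}.

\item Host \cite{Host} and Lindenstrauss, Meiri and Peres \cite{LMP} treat all ergodic measures of positive entropy for multiplication by an integer on the circle. Their theorems give decay of Fourier coefficients on average along suitable sequences, which allows exceptional times. The step leading to \eqref{eq:b} follows Host's idea of playing well distributed characters against a conditional collision probability. It is also the usual collision argument of privacy amplification \cite{BBCM}. Monotonicity and Lemma \ref{le:far} are what give convergence at all times here.

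\item Universal generators for stationary sources in \cite{VKV} and \cite{Garivier} produce long outputs, but their guarantee is a divergence that is small relative to the output length. The key here has fixed length, is linear in the packets, and has an unnormalized divergence tending to zero given Eve's observations.

\item Tail fields of unweighted sums of stationary variables were studied by Berbee and den Hollander \cite{BdH}, and the proof of Theorem \ref{th:local} is in that spirit. With a general schedule the summands are no longer stationary, which is where recurrence enters.
\end{itemize}

\section{Conclusion}
Skipping a sparse fixed set of packets makes the AAA key asymptotically perfect for every stationary ergodic source in which each nonzero combination of the packet bits has a positive entropy rate at Eve. This remains true if she later obtains all subsequent packets. The number of skips per octave must be unbounded, and every unbounded budget suffices.

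Two problems remain open. First, the locally universal schedules have been characterized, but the universal ones have not. Being well spread is sufficient, while the condition of Theorem \ref{th:local} is necessary and, by Theorem \ref{th:normal}, not sufficient. Second, we do not know whether a fixed linear rule can be universal with a key length that grows in proportion to $n$.

\begin{thebibliography}{99}

\bibitem{Hua1} Y. Hua, ``A simple method for secret-key generation between mobile users across networks,'' \emph{Signal Processing}, art.\ 109744, 2025.

\bibitem{Hua2} Y. Hua, ``A remark on the AAA method for secret-key generation in mobile networks,'' arXiv:2508.05801, 2025.

\bibitem{PY} M. Pivato and R. Yassawi, ``Asymptotic randomization of sofic shifts by linear cellular automata,'' \emph{Ergodic Theory Dynam. Systems}, vol.~26, 2006; arXiv:math/0306136.

\bibitem{SV} M. Santha and U. V. Vazirani, ``Generating quasi-random sequences from semi-random sources,'' \emph{J. Comput. Syst. Sci.}, vol.~33, 1986.

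\bibitem{DGSX} Y. Dodis, S. Guo, N. Stephens-Davidowitz, and Z. Xie, ``Online linear extractors for independent sources,'' in \emph{Proc. Information-Theoretic Cryptography}, 2021.

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{ZB} H. Zhou and J. Bruck, ``Linear transformations for randomness extraction,'' arXiv:1209.0732, 2012.

\bibitem{Griesmer} J. T. Griesmer, ``Recurrence, rigidity, and popular differences,'' arXiv:1509.03901.

\bibitem{OW} D. S. Ornstein and B. Weiss, ``Every transformation is bilaterally deterministic,'' \emph{Israel J. Math.}, vol.~21, 1975.

\bibitem{Katznelson} Y. Katznelson, ``Chromatic numbers of Cayley graphs on $\mathbb{Z}$ and recurrence,'' \emph{Combinatorica}, vol.~21, 2001.

\bibitem{Host} B. Host, ``Nombres normaux, entropie, translations,'' \emph{Israel J. Math.}, vol.~91, 1995.

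\bibitem{LMP} E. Lindenstrauss, D. Meiri, and Y. Peres, ``Entropy of convolutions on the circle,'' \emph{Ann. of Math.}, vol.~149, 1999; arXiv:math/9905213.

\bibitem{VKV} K. Visweswariah, S. R. Kulkarni, and S. Verd\'u, ``Source codes as random number generators,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~462--471, 1998.

\bibitem{Garivier} A. Garivier, ``The exhaustive Peres transform: Extraction and universal coding,'' arXiv:2610.26396, 2026.

\bibitem{BdH} H. C. P. Berbee and W. Th. F. den Hollander, ``Tail triviality for sums of stationary random variables,'' \emph{Ann. Probab.}, vol.~17, pp.~1635--1645, 1989.

\end{thebibliography}

\end{document}
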